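# On Undecidability of Bounded Switching in CTMDPs with One Switchable Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how optimal reachability in a continuous-time Markov decision process depends on the time bound, when the only available control is to turn one transition on or off. We show that it is undecidable whether the number of switch points needed by an optimal policy stays bounded as the time bound grows. Whether one state is at least as good as another is $\Pi^0_1$-complete when asked for all time bounds, and $\Sigma^0_2$-complete when asked for all sufficiently large ones. These results concern exact optimality. They are unconditional and hold for rational rates and a fixed number of states. The proof uses almost tangential zeros of the switching function to make one nonlinearity act as a whole network. It also gives a Turing complete differential equation whose right-hand side is continuous and has only two linear pieces.

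## 1 Introduction

A continuous-time Markov decision process (CTMDP) is a finite-state jump process whose rates depend on the actions of a controller. In time-bounded reachability, the controller maximizes the probability of reaching a **good** state within time $B$. For each $B$ there is an optimal policy that changes its decisions at finitely many times, called *switch points* [12].

Majumdar, Salamati, and Soudjani [11] showed that, for a given $B$, the optimal probability can be compared with a rational threshold if Schanuel's conjecture holds. They also reduced a bounded version of the continuous Skolem problem to the existence of a stationary optimal policy. Their reduction uses a very weak controller: there are two decision vectors, and they differ in one rate. Until the first switch, the advantage of one decision over the other is the output of a linear system, and their argument ends at that switch.

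We ask what such a CTMDP can do *after* its first switch. From then on the choice feeds back into the values that determine it. There is still only one scalar nonlinearity, so one might expect the long-run behaviour to resemble that of a linear system. In particular, one might hope to tell whether the switching ever stops.

We show that this feedback already performs universal computation. The proof has three ingredients. First, the optimality equation of a CTMDP with one switchable transition reproduces equations of the form $z=h+k*\max(z,0)$, where $h$ and $k$ are exponential polynomials. Second, we choose $h$ so that $z$ is positive only during short pulses near finitely many phases of a rotation. The pulse heights at these phases behave, in logarithmic time, as a network with many nonlinearities, up to an exponentially decreasing error. Third, we design a network that simulates a counter machine despite this error, and that extinguishes all pulses if the machine halts.

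For linear systems, the corresponding questions about signs over unbounded time are, to our knowledge, open. Bell et al. [5] prove NP-hardness of nonnegativity. Chonev, Ouaknine, and Worrell [9] relate the existence of infinitely many zeros to open problems in Diophantine approximation. Like them, we use near coincidences between the zeros of $1-\cos t$ and $1-\cos at$. In discrete time, Blondel and Tsitsiklis [6] prove NP-hardness of stability for systems with two linear pieces, and Varonka and Watanabe [14] give decidable cases of reachability for Bellman operators.

Universality is known for flows with many pieces or many nonlinear terms [3, 8, 10]. A recent construction of Baeumer and Kresin [4] uses one ReLU per coordinate. Bournez, Cohen, and Wurm [7, Appendix H.4] ask for a Lipschitz piecewise affine flow that comes close to an accepting region exactly on the inputs accepted by a universal machine. Corollary 11 gives one with two pieces. Sharing one nonlinear element among many virtual nodes is an idea from delay-based reservoir computing [2], where it relies on a delay line. A finite-dimensional system has no such line, and we use averaging over an irrational rotation instead.

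Our results are collected in the following theorem.

**Theorem 1.** *There is a number $\mathfrak n$ such that the following hold for CTMDPs with $\mathfrak n$ states, rational rates, and one switchable transition.*

1. *It is undecidable whether the number of switch points needed by an optimal policy is bounded independently of the time bound.*
2. *Whether the optimal probability from one state is at least that from another for every time bound is $\Pi^0_1$-complete.*
3. *The same question for all sufficiently large time bounds is $\Sigma^0_2$-complete.*

*The hard instances differ only in how each state divides a fixed exit rate between two absorbing states, **good** and **bad**.*

## 2 Continuous Time Markov Decision Processes

We use the model of [11]. A CTMDP has a finite set of states, a finite set of actions at each state, and a generator matrix $\mathbf Q^{\mathbf d}$ for each *decision vector* $\mathbf d$, which selects one action per state. Row $s$ of $\mathbf Q^{\mathbf d}$ depends only on the action at $s$. All rates are rational. A *policy* is a measurable map from $[0,B]$ to decision vectors.

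Let $W_t(s)$ be the optimal probability of reaching the absorbing state **good** from $s$ within time $t$. By [12],
$$W_t'=\max_{\mathbf d}\mathbf Q^{\mathbf d}W_t,\qquad W_0=\mathbf 1_{\mathbf{good}},$$
where the maximum is taken element-wise. Moreover, some piecewise constant policy is *optimal*, meaning that it attains $W_B$ from every state. Let $\mathrm{sw}(B)$ be the least number of switch points of such a policy.

**Definition 2.** A CTMDP has *one switchable transition* if it has two decision vectors, whose generators $\mathbf Q^a,\mathbf Q^b$ agree off the diagonal except that $\mathbf Q^a(s_1,s_2)=0$ and $\mathbf Q^b(s_1,s_2)=r>0$ for one pair $s_1\ne s_2$.

Writing $x_+=\max(x,0)$, the optimality equation becomes
$$W_t'=\mathbf Q^aW_t+r\,\big(W_t(s_2)-W_t(s_1)\big)_+\mathbf 1_{s_1}.\tag{1}$$

**Problem 1 (Bounded switching).** Given a CTMDP, decide whether $\sup_B\mathrm{sw}(B)<\infty$.

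**Problem 2 (Dominance).** Given a CTMDP and states $s,s'$, decide whether $W_B(s)\ge W_B(s')$ for all $B$. *Eventual dominance* asks the same for all sufficiently large $B$.

The function $W$ is computable, since it solves an explicit globally Lipschitz equation. So $W_B(s)<W_B(s')$ is semi-decidable for rational $B$. By continuity, dominance is in $\Pi^0_1$ and eventual dominance is in $\Sigma^0_2$.

**Proposition 3.** *With one switchable transition, $\mathrm{sw}$ is unbounded if and only if $W_t(s_2)-W_t(s_1)$ takes both signs at arbitrarily large times.*

*Proof.* Suppose a policy uses $\mathbf d_t$ when time $t$ remains, and let $V_t$ be its value. Then
$$(W-V)'=\mathbf Q^{\mathbf d_t}(W-V)+\big(\max_{\mathbf d}\mathbf Q^{\mathbf d}W-\mathbf Q^{\mathbf d_t}W\big).$$
The last term is nonnegative, and transition matrices are nonnegative with positive diagonal. Hence the policy is optimal exactly when $\mathbf d_t$ attains the maximum for almost all $t\le B$.

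Each alternation of sign therefore forces a switch. Conversely, if one decision attains the maximum for all $t\ge t_0$, then $\mathrm{sw}(B)\le\mathrm{sw}(t_0)+1$ for all $B$. ∎

The next construction represents signed quantities by pairs of states, as in [1, 11]. We need it to remain valid through all switches.

**Proposition 4.** *Let $A\in\mathbb Q^{m\times m}$ and $r\in\mathbb Q_{>0}$. Let $x$ solve*
$$x_t'=Ax_t+r\,(-x_t(1))_+\,e_1,\qquad x_0\in\mathbb Q^m,\quad x_0(1)=0.\tag{2}$$
*One can construct a CTMDP with states $1^\pm,\dots,m^\pm,\mathbf{good},\mathbf{bad}$ and one switchable transition $1^+\to1^-$, together with $\zeta,\mu>0$, such that*
$$W_t(i^+)-W_t(i^-)=\zeta\big(e^{-\mu t}x_t(i)-x_0(i)\big).$$
*The vector $x_0$ affects only the division of the exit rates between **good** and **bad**.*

*Proof.* Put $\mu=2+\max_i\sum_j|A_{ij}|$ and $\nu_i=\mu-A_{ii}-\sum_{j\ne i}|A_{ij}|\ge2$. Choose a rational $\zeta>0$ such that $f=\zeta(A-\mu I)x_0$ has entries in $[-1,1]$.

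For $i\ne j$, let $i^\pm$ jump at rate $|A_{ij}|$ to $j^\pm$ if $A_{ij}>0$, and to $j^\mp$ if $A_{ij}<0$. Let it jump to **good** at rate $(\nu_i\pm f_i)/2$ and to **bad** at rate $(\nu_i\mp f_i)/2$. The diagonal entry of $\mathbf Q^a$ at $i^\pm$ is then $A_{ii}-\mu$. Give the switchable transition rate $r$.

By (1), the vector $w_t(i)=\zeta x_0(i)+W_t(i^+)-W_t(i^-)$ satisfies
$$w'=(A-\mu I)w+r(-w(1))_+e_1,\qquad w_0=\zeta x_0.$$
By positive homogeneity, so does $\zeta e^{-\mu t}x_t$. Solutions are unique. ∎

## 3 One Nonlinearity Simulates Many

Put $\sigma(x)=(x_+)^2$. A *quadratic network* is a system
$$X_j'=-X_j+d_j+\frac1\pi\sum_{i=1}^NK_{ji}\,\sigma(X_i),\qquad j=1,\dots,N,\tag{3}$$
with rational $K$ and $d$. We use the maximum norm on vectors. A function $X$ solves $X'=F(X)$ *with error* $e(\cdot)$ if it is locally Lipschitz and $\|X'-F(X)\|\le e$ almost everywhere.

The network will run in logarithmic time. For a large parameter $T$, write
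$$\bar t=t+T,\qquad \tau=\tau(t)=\log(\bar t/T).$$
We simulate it by the scalar equation
$$z_t=h(t)+\int_0^tk(t-t')\,(z_{t'})_+\,dt'.\tag{4}$$

**Theorem 5.** *Fix a quadratic network and $R\ge1$. There are a trigonometric polynomial $k$ with rational coefficients and $k(0)<0$, a monic rational polynomial $\chi$, and a constant $C\ge1$ with the following property.*

*From $X^0\in\mathbb Q^N$ with $\|X^0\|<R$ and an integer $T\ge C$, one can compute rational initial conditions for a solution $h$ of $\chi(d/dt)h=0$ with $h(0)=0$. For the solution $z$ of (4), there is a function $X(\tau)$ on an interval $J$ such that:*

1. *$X(0)=X^0$, $\|X\|\le R+2$, and $X$ solves (3) with error $CT^{-1/4}e^{-\tau/4}$. Either $J=[0,\infty)$, or $J=[0,\tau^*]$ and $\|X(\tau^*)\|\ge R$.*
2. *If $J=[0,\infty)$, then for all $t\geq 0$,*
$$\Big|\int_0^t(z_{t'})_+\,dt'-\frac1{2\pi}\int_0^t\sum_j\sigma\big(X_j(\tau(t'))\big)\,dt'\Big|\le C\,\bar t^{\,3/4}.$$
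3. *If $J=[0,\infty)$, then $z$ is negative at arbitrarily large times. If also $\limsup_{\tau\to\infty}X_j<0$ for every $j$, then $z_t\le0$ for all large $t$.*

### 3.1 The Construction

Each coordinate will be assigned an angle, and $k$ will couple two coordinates through the difference of their angles. This requires all diagonal entries of $K$ to be equal, so we first enlarge the network.

Put $\Lambda=1+\max_j|K_{jj}|$. Add a coordinate $0$, and a twin $\hat\jmath=N+j$ of each coordinate $j$. Give $\tilde K$ the constant diagonal $-\Lambda$, and set
$$\tilde K_{j\hat\jmath}=\tilde K_{\hat\jmath j}=K_{jj}+\Lambda,\qquad \tilde K_{ji}=\tilde K_{\hat\jmath i}=K_{ji}\quad(1\le i,j\le N,\ i\ne j).$$
All other entries are zero. Each twin has the same constant term and initial value as its original. Finally, put $d_0=-1$ and $X^0_0=0$.

Let $e^{\mathrm i\theta}=(3+4\mathrm i)/5$, which is not a root of unity, and put $\theta_j=(2^j-1)\theta$ for $0\le j\le2N$. The differences $\theta_j-\theta_i$ with $i\neq j$ are nonzero and pairwise distinct modulo $2\pi$. All these angles have rational sine and cosine.

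The trigonometric polynomial
$$\ell_j(\varphi)=\prod_{i\ne j}\big(1-\cos(\varphi-\theta_i)\big)$$
has rational coefficients and vanishes at every $\theta_i$ except $\theta_j$. Such products interpolate arbitrary rational data at the $\theta_j$, and likewise at their differences. We obtain rational trigonometric polynomials $P,D,k$, with degrees bounded in terms of $N$, such that
$$P(\theta_j)=X^0_j,\qquad D(\theta_j)=d_j,\qquad k(\theta_j-\theta_i)=4\tilde K_{ji}.$$
Here $P$ depends linearly on $X^0$, and $k(0)=-4\Lambda<0$. The function
$$g(\varphi)=\prod_i\big(1-\cos(\varphi-\theta_i)\big)\cdot\sum_j\frac{\ell_j(\varphi)}{\ell_j(\theta_j)^2}$$
is nonnegative, vanishes only at the $\theta_j$ modulo $2\pi$, and satisfies $g(\theta_j+u)=u^2/2+O(|u|^3)$. Define
$$G(t)=g(t)+1-\cos(\sqrt2\,t),\qquad h(t)=TP(t)+tD(t)-\bar t^{\,2}G(t).$$
Since $\theta_0=0$, we have $h(0)=0$. All derivatives of $h$ at $0$ are rational. If $m$ bounds the degrees of $P,D,g$, we can take $\chi(\lambda)=\big(\lambda(\lambda^2+2)\prod_{l=1}^m(\lambda^2+l^2)\big)^3$.

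The state of the network is stored in the trigonometric polynomial
$$Y_t(\varphi)=\frac1{\bar t}\Big(TP(\varphi)+tD(\varphi)+\int_0^tk(\varphi-t')(z_{t'})_+\,dt'\Big).\tag{5}$$
By (4), $z_t=\bar t\,\big(Y_t(t)-\bar t\,G(t)\big)$. Hence
$$\partial_tY_t(\varphi)=\frac{D(\varphi)-Y_t(\varphi)}{\bar t}+k(\varphi-t)\,\rho_t,\qquad \rho_t:=\big(Y_t(t)-\bar t\,G(t)\big)_+.\tag{6}$$

### 3.2 Averaging the Pulses

We divide time into blocks $[t_\nu,t_{\nu+1})$, where $t_0=0$ and $t_{\nu+1}=t_\nu+2\pi q$. Here $q$ is the least denominator of a convergent of $\sqrt2$ with $q\ge\bar t_\nu^{\,3/4}$. Consecutive denominators have ratio at most $3$, so $q\le3\bar t_\nu^{\,3/4}$. Within a block, write
$$\varepsilon=\bar t_\nu^{\,-1/2},\qquad \Delta=2\pi q\,\varepsilon^2.$$
Thus $\Delta$ has order $\bar t_\nu^{\,-1/4}$, $\varepsilon=O(\Delta^2)$, and $q\varepsilon\ge1$.

**Lemma 6.** *Suppose $\|Y_{t_\nu}\|_{C^1}\le R'$ and $T$ is sufficiently large. Throughout the block, $\|Y_t-Y_{t_\nu}\|_{C^1}=O(\Delta)$, and $\rho_t=0$ unless $t$ is within $O(\varepsilon)$ of some $\theta_j$ modulo $2\pi$. The integral of $\rho$ over the times of the block that are near $\theta_j$ equals*
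$$\frac{\Delta}{4\pi}\,\sigma\big(Y_{t_\nu}(\theta_j)\big)+O(\Delta^2).$$
*The constants and the threshold for $T$ depend only on the network and on $R'$.*

*Proof.* A *pass* at $\theta_j$ is a time $t^*\in\theta_j+2\pi\mathbb Z$. Its *offset* $\psi\in(-\pi,\pi]$ is the residue of $\sqrt2\,t^*$ modulo $2\pi$. The block contains $q$ passes at each $\theta_j$. We have $|\sqrt2-p/q|<q^{-2}$ for some $p$ coprime to $q$. So these $q$ offsets can be matched bijectively with $q$ equally spaced points on the circle, each offset lying within $2\pi/q$ of its partner.

As long as $\|Y_t\|_{C^1}\le R'+1$, the inequality $\rho_t>0$ forces $G(t)\le(R'+1)\varepsilon^2$. Then $t=t^*+u$ for a pass $t^*$ with $|u|,|\psi|\le c\varepsilon$, where $c$ is a sufficiently large constant. For each pass with $|\psi|\le c\varepsilon$, call the interval $|u|\le c\varepsilon$ its *window*.

By the matching, $O(q\varepsilon)$ windows meet the block. Their total length is $O(q\varepsilon^2)=O(\Delta)$, and $\rho\le R'+1$ on them. So (6) gives $\|Y_t-Y_{t_\nu}\|_{C^1}=O(\Delta)$. This is less than $1$ for large $T$, so the assumed bound persists through the block.

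Put $x=Y_{t_\nu}(\theta_j)$. On a window at $\theta_j$ we have $Y_t(t)=x+O(\Delta)$ and $\bar t=\varepsilon^{-2}(1+O(\Delta))$. Expanding $G$ gives
$$\rho_{t^*+u}=\Phi(u,\psi)+O(\Delta),\qquad \Phi(u,\psi):=\Big(x-\frac{u^2+(\psi+\sqrt2u)^2}{2\varepsilon^2}\Big)_+.$$
For our large $c$, the function $\Phi$ vanishes unless $|u|,|\psi|\le c\varepsilon$. Let $f(\psi)=\int_{\mathbb R}\Phi(u,\psi)\,du$. The error $O(\Delta)$ integrates to $O(\Delta^2)$. Windows cut by an endpoint of the block contribute $O(\varepsilon)=O(\Delta^2)$. The required integral is therefore $\sum f(\psi)+O(\Delta^2)$, where the sum is over the $q$ offsets.

The function $f$ has support of length $O(\varepsilon)$. Its Lipschitz constant is $O(1)$, because $|\partial_\psi\Phi|=O(1/\varepsilon)$ and $u$ ranges over an interval of length $O(\varepsilon)$. Comparing the sum with the integral through the matching gives
$$\sum f(\psi)=\frac q{2\pi}\int f+O(q\varepsilon)\cdot O(1/q).$$
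The substitution $(u,\psi)\mapsto(u,\psi+\sqrt2u)$ and polar coordinates give $\int f=\pi\varepsilon^2\sigma(x)$. The main term is thus $q\varepsilon^2\sigma(x)/2=\Delta\sigma(x)/(4\pi)$. ∎

### 3.3 Proof of Theorem 5

Put $X_j(\tau(t_\nu))=Y_{t_\nu}(\theta_j)$ for $0\le j\le 2N$, and interpolate linearly in $\tau$. Stop at the first block endpoint, if there is one, at which a coordinate exceeds $R+1$ in absolute value.

We first check that Lemma 6 applies to every block before the stop. Let $R'$ be an upper bound, over all admissible $X^0$, for
$$\|P\|_{C^1}+\|D\|_{C^1}+(2N+1)(R+1)^2\|k\|_{C^1}.$$
The lemma applies to the first block, since $Y_0=P$. Whenever it applies, the identity $(z_t)_+=\bar t\rho_t$ gives
$$\frac1{t_{\nu+1}-t_\nu}\int_{t_\nu}^{t_{\nu+1}}(z_t)_+\,dt=\frac1{4\pi}\sum_{j=0}^{2N}\sigma\big(Y_{t_\nu}(\theta_j)\big)+O(\Delta).\tag{7}$$
For large $T$ this is at most $(2N+1)(R+1)^2$. Summing over the blocks so far and using (5), we get $\|Y_{t_{\nu+1}}\|_{C^1}\le R'$. This completes the induction.

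Now integrate (6) over a block at $\varphi=\theta_j$. On windows at $\theta_i$ we have $k(\theta_j-t)=4\tilde K_{ji}+O(\varepsilon)$. The increment of $X_j$ is therefore
$$\Delta\Big(-X_j+d_j+\frac1\pi\sum_i\tilde K_{ji}\sigma(X_i)\Big)+O(\Delta^2),$$
while $\tau$ increases by $\log(1+\Delta)$. So $\|X\|\le R+2$, and $X$ solves the enlarged network with error $O(\bar t^{\,-1/4})$.

It remains to remove the added coordinates. Coordinate $0$ stays in $[-2,0]$, and it tends to $-1$ if there is no stop. The difference $w=X_j-X_{\hat\jmath}$ starts at $0$ and satisfies
$$w'=-w-\frac{2\Lambda+K_{jj}}\pi\big(\sigma(X_j)-\sigma(X_{\hat\jmath})\big)+O(T^{-1/4}e^{-\tau/4}).$$
Since $\sigma$ is nondecreasing, $|w|'\le-|w|+O(T^{-1/4}e^{-\tau/4})$, and so $w=O(\bar t^{\,-1/4})$. Hence $(X_1,\dots,X_N)$ solves (3) with error of the same order. At a stop, one of these coordinates has absolute value at least $R$. This proves item 1.

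Item 2 follows by summing (7), since each coordinate is counted twice. The accumulated error and the last incomplete block both contribute $O(\bar t^{\,3/4})$.

For item 3, we have $z_t<0$ whenever $\cos(\sqrt2t)=-1$, because $|Y_t|\le R'+1<2\bar t$. If every $X_j$ has negative upper limit, then $Y_t(t)<0$ on all sufficiently late windows. So $\rho$ eventually vanishes. ∎

## 4 Quadratic Networks Simulate Counter Machines

Fix a deterministic two-counter machine $\mathcal U$ that simulates a universal Turing machine step by step [13]. Its input $n$ is placed in the first counter, and the second starts at zero. Each step depends on the control state and the two zero tests, and changes each counter by at most one.

The control states are $0,\dots,Q+1$. State $Q+1$ is the *halting* state, in which $\mathcal U$ loops. State $0$ is a *flag* state, which is visited each time the simulated program executes a marked instruction. Halting is undecidable. By the usual reductions, using programs that never halt, never visiting the flag is $\Pi^0_1$-hard and visiting it finitely often is $\Sigma^0_2$-hard. Let $q_0,q_1,\dots$ be the control states of the run on input $n$.

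For an integer $L\ge24$, put $\omega(\tau)=1/(\tau+L)$. Implied constants in this section do not depend on $n$ or $L$.

**Theorem 7.** *There are a quadratic network with a distinguished coordinate $E$, positive integers $\varkappa,R,L_0$, and computable rational vectors $X^0(n,L)$ of norm less than $R$, with the following property.*

*Let $L\ge L_024^n$, and let $J$ be $[0,\infty)$ or $[0,\tau^*]$. Suppose $X$ solves the network on $J$ with error $\omega^3$, starts at $X^0(n,L)$, and satisfies $\|X\|\le R+2$. Then $\|X\|<R$. If $J=[0,\infty)$, then also:*

1. *If $\mathcal U$ halts, every coordinate has negative upper limit.*
2. *If $\mathcal U$ does not halt, the sum of $\sigma(X_j)$ over the coordinates other than $E$ stays in $[9,\varkappa]$. Moreover, $E\le0$ always if the flag is never visited, and $E\le0$ eventually if it is visited finitely often. If $q_l$ is the flag state, then $E\ge6\varkappa$ on an interval of length one that starts after time $l$.*

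We first build a flow that tolerates decreasing errors, then express it as a network of splines, and finally pass to (3). We repeatedly use the following fact. For $m\le3$,
$$|y|'\le-\tfrac14|y|+O(\omega^m)\ \text{ and }\ y(0)=O(L^{-m})\quad\Longrightarrow\quad y=O(\omega^m).\tag{8}$$
It follows by comparison, since $(\omega^m)'\ge-\omega^m/8$.

### 4.1 A Flow that Tolerates Decreasing Errors

A *spline* is a compactly supported, continuously differentiable, piecewise quadratic function with rational coefficients and finitely many rational breakpoints. Each spline can be written as
$$S(x)=\sum_\kappa S_\kappa\,\sigma(x-\kappa),\tag{9}$$
where $\kappa$ ranges over its breakpoints and $S_\kappa\in\mathbb Q$. Rational quadratics given on finitely many disjoint compact rational intervals extend to a spline supported in any prescribed neighbourhood of those intervals. Strictly positive data have a nonnegative extension, and constant pieces can be joined monotonically.

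A *circuit* on inputs $w_1,\dots,w_m$ is a finite list of gates $w_j=d_j+\sum_{i<j}S_{ji}(w_i)$ for $j>m$, with rational $d_j$ and splines $S_{ji}$. Some gates are designated as outputs. Every gate computes a bounded Lipschitz function of the inputs. On any bounded set, every composition of splines and rational polynomials agrees with a circuit. Indeed, the identity and the square agree with splines on bounded intervals, and $4ab=(a+b)^2-(a-b)^2$.

The next lemma uses the two-phase iteration of Branicky [8]; see [10] for error-tolerant versions. We store the counters multiplicatively, which keeps the state bounded.

**Lemma 8.** *There are a circuit $F:\mathbb R^6\to\mathbb R^6$, constants $R_1,\delta_0>0$, and computable real vectors $v^0(n)$ with the following property. Suppose $v(0)=v^0(n)$ and $v(\vartheta)$ solves $v'=F(v)$ on $[0,\infty)$ with error $\delta e^{-2\vartheta}$, where $\delta\le\delta_024^{-n}$. Then $\|v\|\le R_1$. Moreover, a fixed coordinate $u$ of $v$ is within $1/4$ of $q_l$ on $[2\pi l,2\pi l+\pi]$, and within $1/4$ of the segment between $q_l$ and $q_{l+1}$ on $[2\pi l,2\pi l+2\pi]$.*

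*Proof.* Encode a control state $q$ and the zero tests $b_1,b_2\in\{0,1\}$ by the integer $4q+2b_1+b_2$. Choose the following splines.

- $H$ takes values in $[0,1]$, vanishes on $(-\infty,1/4]$, and equals $1$ on $[1/2,2]$.
- $\mathrm{Zero}$ vanishes on $(-\infty,1/2]$ and equals $1$ on $[3/4,2]$.
- $\mathrm{Round}$ equals $q$ within distance $1/4$ of each control state $q$.
- Within distance $1/4$ of each code, $\mathrm{Next}$ equals the next control state and $\mathrm{Inc}_i$ equals the change of counter $i$. Also $|\mathrm{Inc}_i|\le1$ everywhere.

Put $R_1=4Q+8$, and choose an integer $\lambda$ with $2(R_1+1)e^{-\lambda\pi/2}\le1/16$. On the cube $\|v\|\le R_1+1$, where $v=(o_1,o_2,y,u,a_1,a_2)$, let $F$ be given by
$$\begin{aligned}
o_1'&=-o_2,\qquad o_2'=o_1,\\
y'&=\lambda H(o_2)\big(4\,\mathrm{Round}(u)+2\,\mathrm{Zero}(a_1)+\mathrm{Zero}(a_2)-y\big),\\
u'&=\lambda H(-o_2)\big(\mathrm{Next}(y)-u\big),\\
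a_i'&=-H(-o_2)\,\mathrm{Inc}_i(y)\,a_i .
\end{aligned}$$
Put $I_0=\int_0^{2\pi}H(\sin\vartheta)\,d\vartheta$ and $v^0(n)=(1,0,0,q_0,e^{-I_0n},1)$. We argue up to the first exit from the cube, and show that there is none.

Variation of constants gives $o_1+\mathrm io_2=\beta e^{\mathrm i\vartheta}+O(\delta e^{-2\vartheta})$ for a constant $\beta=1+O(\delta)$. We may therefore replace $H(\pm o_2)$ by the periodic functions $H^\pm=H(\pm\operatorname{Im}\beta e^{\mathrm i\vartheta})$, and the error remains $O(\delta e^{-2\vartheta})$. For small $\delta_0$, its total integral is at most $1/16$. Also, $H^-$ vanishes on $[0,\pi]$ and $H^+$ vanishes on $[\pi,2\pi]$. Both have the same integral $I\in[\pi/2,\pi]$ over a period, and $I=I_0+O(\delta)$.

Let $n_1=n$, $n_2=0$, and $\Gamma_i(\vartheta)=In_i+\int_0^\vartheta H^-\,\mathrm{Inc}_i(y)$. Then $\Gamma_i\le\pi n+\vartheta$, so $(e^{\Gamma_i}a_i)'=O(\delta e^{\pi n}e^{-\vartheta})$. The initial value of $e^{\Gamma_i}a_i$ is $1+O(n\delta)$. Since $e^\pi<24$,
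$$a_i=e^{-\Gamma_i}\big(1+O(\delta_0)\big).\tag{10}$$

We show by induction that at time $2\pi l$ we have $|u-q_l|\le1/8$, and that $\Gamma_i/I$ equals counter $i$ after $l$ steps. In the first half of the period, $\Gamma_i$ is constant and $u$ moves by at most $1/16$. By (10), both zero tests are correct for small $\delta_0$. So $y$ relaxes towards the correct code and ends within $1/8$ of it.

In the second half, $y$ stays within $3/16$ of that code. Thus $u$ relaxes to within $1/8$ of $q_{l+1}$, and stays within $3/16$ of the segment between $q_l$ and $q_{l+1}$. Each $\Gamma_i$ moves monotonically by $I$ times the change of its counter. This completes the induction.

Throughout, $y$ is within $1/4$ of $[0,4Q+7]$. Also $\Gamma_i\ge0$, so $0<a_i<2$. Hence $\|v\|\le R_1$. ∎

### 4.2 Spline Networks

A *spline network* is a system $x_j'=-x_j+d_j+\sum_iS_{ji}(x_i)$ with rational $d_j$ and splines $S_{ji}$. It can evaluate a circuit only with a lag. We make the lag harmless by running $F$ more and more slowly.

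Say that a function $u$ *follows the run* if there are times $\tau_0=0$ and $\tau_{l+1}\ge\tau_l+2$ such that $u$ is within $1/4$ of $q_l$ on $[\tau_l,\tau_l+2]$, and within $1/4$ of the segment between $q_l$ and $q_{l+1}$ on $[\tau_l,\tau_{l+1}]$.

**Lemma 9.** *There are a spline network with a coordinate $u$, and uniformly bounded computable real vectors $x^0(n,L)$, with the following property. For every $C_1$ there is $L_1$ such that, if $L\ge L_124^n$, then $u$ follows the run in every solution on $[0,\infty)$ with error $C_1\omega^3$ that starts at $x^0(n,L)$.*

*Proof.* The coordinates are the inputs $v_l=w_l$ for $l\le6$ of the circuit $F$, its gates $w_j$, and further coordinates $\eta$ and $b_l^\pm$. Write $w_{(l)}$ for the $l$-th output gate. The equations are
$$\begin{aligned}
\eta'&=-\eta+(\eta-\eta^2), &\qquad w_j'&=-w_j+d_j+\textstyle\sum_{i<j}S_{ji}(w_i),\\
(b_l^\pm)'&=-b_l^\pm+\eta\pm w_{(l)}, & v_l'&=-v_l+v_l+\tfrac1{24}\big((b_l^+)^2-(b_l^-)^2\big).
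\end{aligned}$$
The polynomial terms after each leading decay term are replaced by splines that agree with them on $[-R_2,R_2]$. Here $R_2$ is an integer that exceeds $R_1$ and every $|d_j|+\sum_i\|S_{ji}\|_\infty$ by at least $3$. Initially $v=v^0(n)$, the gates have their circuit values, $\eta=1/L$, and $b_l^\pm=\eta\pm w_{(l)}$.

For large $L$ we have $\omega/2\le\eta\le2\omega$. Indeed, $\eta'=-\eta^2+O(\omega^3)$ and $\omega'=-\omega^2$, so neither bound can be crossed. The gates and the $b_l^\pm$ then stay in $[-R_2,R_2]$.

Define $\bar\eta$ and $\bar w_l$ by $\bar\eta'=-\bar\eta+\eta$ and $\bar w_l'=-\bar w_l+w_{(l)}$, with the same initial values as $\eta$ and $w_{(l)}$. Comparison gives $\omega/2\le\bar\eta\le3\omega$, and (8) gives $b_l^\pm=\bar\eta\pm\bar w_l+O(\omega^3)$. So, as long as $\|v\|\le R_1+1$,
$$v_l'=\tfrac16\bar\eta\,\bar w_l+O(\omega^3)=O(\omega).$$
The circuit values at $v$ therefore change at speed $O(\omega)$. Applying (8) to the gates in order shows that each $w_j$ is within $O(\omega)$ of its circuit value. One more application gives $\bar w_l=F_l(v)+O(\omega)$.

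Change time to $\vartheta=\frac16\int_0^\tau\bar\eta$. Then $\vartheta\to\infty$ and $\vartheta\le\frac12\log(1+\tau/L)$, so $\omega\le e^{-2\vartheta}/L$. Hence
$$\frac{dv}{d\vartheta}=F(v)+O(L^{-1}e^{-2\vartheta}),$$
and Lemma 8 applies when $L_1$ is large. If $\|v\|$ reached $R_1+1$, we could continue $v$ from that moment by an exact solution and contradict that lemma. So the estimate holds for all times.

Let $\tau_l$ be the time at which $\vartheta=2\pi l$. Since $d\vartheta/d\tau<1$, each half period lasts more than $2$ units of $\tau$. ∎

### 4.3 Proof of Theorem 7

Two obstacles remain. The network (3) has the irrational factor $1/\pi$, whereas Lemma 9 relies on the exact cancellation in $-v_l+v_l$. In addition, every coordinate must become negative after the machine halts.

We add a variable $c$ whose stable equilibrium is $5-\pi$. It supplies the missing factors of $\pi$. It is sustained by a bistable variable $p$, which the halting state turns off.

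**Construction of the network.** Choose splines $S_1,\dots,S_5$ supported in $[1/2,7]$ such that:

- $0\le S_1\le16$, with $S_1=0$ on $(-\infty,2]$ and $S_1=16$ on $[3,6]$;
- $S_2\le0$, with $S_2(c)=c(5-c)-7$ on $[1,3]$;
- $S_3=7$ on $[1,6]$;
- $S_4(c)=5-c$ on $[1,3]$;
- $S_5\ge0$, with $S_5(c)=(5-c)^2$ on $[1,3]$.

Choose also splines $\mathrm{Halt}$ and $\mathrm{Flag}$ with values in $[0,1]$. The first vanishes on $(-\infty,Q+1/2]$ and equals $1$ within $1/4$ of $Q+1$. The second vanishes on $[1/2,\infty)$ and equals $1$ within $1/4$ of $0$.

The network has coordinates $X_{p,\kappa}$ and $X_{c,\kappa}$, where $\kappa\ge1/2$ ranges over $1/2$ and the breakpoints of $S_1,\dots,S_5$. For each coordinate $j$ of the spline network of Lemma 9, it has coordinates $X_{j,\kappa}$, where $\kappa$ ranges over the breakpoints of that network's splines $S_{ji}$ and of $\mathrm{Halt}$ and $\mathrm{Flag}$. Its last coordinate is $E$.

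Following (9), write $S[j]=\sum_\kappa S_\kappa\sigma(X_{j,\kappa})$, and define $S[p]$ and $S[c]$ in the same way. The equations are
$$\begin{aligned}
X_{p,\kappa}'&=-X_{p,\kappa}-\kappa+\tfrac1\pi\big(S_1[p]-2\,\mathrm{Halt}[u]\big),\\
X_{c,\kappa}'&=-X_{c,\kappa}-\kappa+\tfrac1\pi\big(S_2[c]+S_3[p]\big),\\
X_{j,\kappa}'&=-X_{j,\kappa}-1+\tfrac1\pi\Big(S_4[c]+(d_j-\kappa)S_5[c]+\textstyle\sum_iS_{ji}[i]\Big),\\
E'&=-E-1+\tfrac M\pi\,\mathrm{Flag}[u],
\end{aligned}$$
where the integer $M$ is chosen below. This system has the form (3). Start $E$ at $-1$. Start the other three groups at rationals within $L^{-3}$ of $5-\kappa$, $5-\pi-\kappa$, and $\pi(x_j^0-\kappa)$, respectively.

**Reduced variables.** Given $X$ as in the theorem, define $p,c,\alpha,\xi_j$ by
$$\begin{aligned}
p'&=-p+\tfrac1\pi\big(S_1[p]-2\,\mathrm{Halt}[u]\big), & p(0)&=5,\\
c'&=-c+\tfrac1\pi\big(S_2[c]+S_3[p]\big), & c(0)&=5-\pi,\\
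\alpha'&=-\alpha+\tfrac1\pi S_5(c), & \alpha(0)&=\pi,\\
\xi_j'&=-\xi_j-1+\tfrac1\pi\Big(S_4[c]+d_jS_5[c]+\textstyle\sum_iS_{ji}[i]\Big), & \xi_j(0)&=\pi x_j^0 .
\end{aligned}$$
The terms with square brackets are evaluated on $X$. Note that $\alpha>0$. Implied constants may depend on $M$ and $R$, and $L_0$ is chosen last.

By (8), we have $X_{p,\kappa}=p-\kappa+O(\omega^3)$ and $X_{c,\kappa}=c-\kappa+O(\omega^3)$. Since $X$ is bounded, (9) gives $S[p]=S(p)+O(\omega^3)$ and $S[c]=S(c)+O(\omega^3)$. Applying (8) again gives $X_{j,\kappa}=\xi_j-\kappa\alpha+O(\omega^3)$. By homogeneity of $\sigma$,
$$S[j]=\alpha^2S(\xi_j/\alpha)+O(\omega^3).\tag{11}$$

**Boundedness.** We have $\alpha\le\max(\pi,\|S_5\|_\infty/\pi)$, and splines are bounded. For large $L$, all terms with square brackets are therefore bounded independently of $M$ and $R$. So there is an integer $R_0$, independent of $M$ and $R$, that bounds $\alpha$ and every coordinate other than $E$.

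Let $N$ be the number of coordinates, and put
$$\varkappa=NR_0^2,\qquad M=6\varkappa,\qquad R=R_0+MR_0^2+3.$$
By (11), $|E|\le2+MR_0^2$. Hence $\|X\|<R$. Also $p\le6$ at all times, since $16/\pi<6$.

**Simulation while $p\ge1$.** Let $\tau_p\le\infty$ be the first time at which $p=1$. Before that time $S_3(p)=7$, so while $c\in[1,3]$,
$$c'=-\frac c\pi\big(c-(5-\pi)\big)+O(\omega^3).$$
By (8), $c$ stays in $[1,3]$, with $c=5-\pi+O(\omega^3)$, and then $\alpha=\pi+O(\omega^3)$. Substitute these estimates and (11) into the equation for $\xi_j$. It follows that $x=\xi/\pi$ solves the spline network from $x^0$ with error $O(\omega^3)$.

If $\tau_p$ is finite, continue $x$ beyond it by an exact solution. By Lemma 9, its coordinate $u$ follows the run. Before $\tau_p$ we have
$$p'=-p+\tfrac1\pi S_1(p)-2\pi\,\mathrm{Halt}(u)+O(\omega^3),\qquad E'=-E-1+\pi M\,\mathrm{Flag}(u)+O(\omega^3).\tag{12}$$

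**The machine does not halt.** Then $\mathrm{Halt}(u)=0$. Since $16/\pi>5$, equation (12) keeps $p\ge4$. So $\tau_p=\infty$ and $X_{p,1/2}\ge3$. Together with the bound $R_0$, this puts the sum in item 2 in $[9,\varkappa]$.

If the flag is never visited, or is visited finitely often, then $\mathrm{Flag}(u)$ vanishes always or eventually. The claimed sign of $E$ follows from (12). We always have $E\ge-2$. If $q_l$ is the flag state, then $\mathrm{Flag}(u)=1$ on $[\tau_l,\tau_l+2]$. Hence $E\ge-2+\pi M(1-e^{-1})\ge M$ on $[\tau_l+1,\tau_l+2]$.

**The machine halts.** If $\tau_p$ were infinite, then eventually $\mathrm{Halt}(u)=1$. Since $16/\pi-2\pi<-1$, equation (12) would give $p'\le-1$ from then on, which is impossible. So $\tau_p$ is finite.

While $p\le2$ we have $S_1(p)=0$, and (11) gives $p'\le-p+O(\omega^3)$. Thus $p$ stays below $2$ after $\tau_p$, and $\limsup p\le0$. Then $S_3(p)$ eventually vanishes, and $S_2\le0$ gives $\limsup c\le0$. In turn $S_4(c)$ and $S_5(c)$ eventually vanish, so $\alpha\to0$.

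By (11), every $\xi_j$, every $X_{j,\kappa}$, and $E$ tend to $-1$. The coordinates $X_{p,\kappa}$ and $X_{c,\kappa}$ have upper limit at most $-\kappa\le-1/2$. ∎

## 5 Undecidability of Problems 1 and 2

We now prove Theorem 1. Apply Theorem 5 to the network and the bound $R$ of Theorem 7. Increase $L_0$ so that $L_0\ge\max(24,C^4)$. These are fixed constants, so the reduction need not compute them.

On input $n$, put $L=L_024^n$, $T=L^{13}$, and $X^0=X^0(n,L)$. Then
$$CT^{-1/4}e^{-\tau/4}\le L^{-3}e^{-\tau/4}\le\omega^3 .$$
Theorem 7 therefore applies to the function $X$ given by Theorem 5. It shows that $\|X\|<R$, so $J=[0,\infty)$.

**Construction of the CTMDP.** Using companion matrices, write $k(t)=c_1^Te^{A_1t}b_1$ and $h(t)=c_2^Te^{A_2t}b_2$ with rational data. Only $b_2$ depends on $n$. Equation (4) is equivalent to
$$\xi'=A_1\xi+b_1z_+,\qquad \eta'=A_2\eta,\qquad z=c_1^T\xi+c_2^T\eta,\qquad \xi_0=0,\quad\eta_0=b_2.$$
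Add three coordinates, for $y$, $y'$, and the constant $\varkappa$, with
$$y''=\varkappa-z_+,\qquad y_0=0,\qquad y_0'=\varkappa T.$$
The result is a fixed rational system
$$x'=Ax+b\,(c^Tx)_+,\qquad z=c^Tx,\tag{13}$$
whose rational initial vector is computable from $n$. It satisfies $c^Tx_0=h(0)=0$ and $r:=-c^Tb=-k(0)>0$. The linear form $y$ vanishes on $b$.

Take $-z/r$ as the first coordinate and $y$ as the second. For the remaining coordinates, complete $y$ to a rational basis of the forms that vanish on $b$. Then (13) takes the form (2). Proposition 4 gives a CTMDP $\mathcal M_n$ in which
$$W_t(1^-)-W_t(1^+)=\frac\zeta r\,e^{-\mu t}z_t,\qquad W_t(2^+)-W_t(2^-)=\zeta e^{-\mu t}y_t .$$
The CTMDPs $\mathcal M_n$ differ only in the division of their exit rates.

**Bounded switching.** If $\mathcal U$ halts, Theorems 7(1) and 5(3) give $z_t\le0$ for all large $t$. If it does not halt, Theorems 7(2) and 5(2) give $\int_0^\infty z_+=\infty$. Then $z$ is positive at arbitrarily large times, and by Theorem 5(3) it is also negative at arbitrarily large times. By Proposition 3, $\mathrm{sw}$ is bounded for $\mathcal M_n$ exactly when $\mathcal U$ halts on $n$. This proves item 1.

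**Dominance.** Consider inputs on which $\mathcal U$ does not halt. We have $y_t'=\varkappa\bar t-\int_0^tz_+$, and the error in Theorem 5(2) is at most $\bar t/4$.

If the flag is never visited, then $E\le0$, so
$$y_t'\ge\varkappa\bar t-\frac{\varkappa t}{2\pi}-\frac{\bar t}4\ge\frac{\varkappa\bar t}2.\tag{14}$$
Thus $y\ge0$. If the flag is visited finitely often, then (14) holds up to an additive constant, and $y_t\to+\infty$.

Suppose $q_l$ is the flag state. Since $\log2<1$, there is $a\ge Te^l$ such that $E\ge6\varkappa$ while $\bar t\in[a,2a]$. For $\bar t\le2a$ we obtain
$$y_t'\le\frac54\varkappa\bar t-\frac{36\varkappa^2}{2\pi}(\bar t-a)_+ .$$
At $\bar t=2a$ this gives $y_t\le\big(\frac52\varkappa-\frac9\pi\varkappa^2\big)a^2<0$.

So $2^+$ dominates $2^-$ exactly when the flag is never visited. It eventually dominates $2^-$ exactly when the flag is visited finitely often. Together with the upper bounds in Section 2, this proves items 2 and 3, and completes the proof of Theorem 1. ∎

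**Corollary 10.** *For CTMDPs with $\mathfrak n$ states and one switchable transition, no total computable function of the CTMDP bounds $\sup_B\mathrm{sw}(B)$ on all instances where this supremum is finite.*

*Proof.* The existence of more than a given number of sign alternations of $z$ is semi-decidable. Each alternation forces a switch. Such a bound would therefore make non-halting of $\mathcal U$ semi-decidable. ∎

**Corollary 11.** *There are a fixed rational system $x'=Ax+b\,(c^Tx)_+$ and a fixed rational linear form $\ell$ with the following property. From a Turing machine and its input, one can compute a rational $x_0$ such that $\ell(x_t)<0$ for some $t$ if the machine accepts, and $\ell(x_t)\ge1$ for all $t$ otherwise.*

*Proof.* Use (13) with $\ell=y'$, and a non-halting program that visits the flag exactly if the given machine accepts. If the flag is never visited, apply (14). Otherwise $y$ starts at $0$ and becomes negative, so $y'$ is negative at some time. ∎

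**Remark 12.** By Proposition 3, Problem 1 for one switchable transition lies in $\Sigma^0_2$. We have shown that it is $\Sigma^0_1$-hard, and we do not determine its exact level. The number $\mathfrak n$ is large, and we have not tried to reduce it. The construction uses exact relations between the rates and arbitrarily large time bounds, so it is consistent with the conditional decidability for a given time bound in [11].

## References

1. S. Akshay, T. Antonopoulos, J. Ouaknine, and J. Worrell. Reachability problems for Markov chains. *Information Processing Letters* 115, 2015.
2. L. Appeltant et al. Information processing using a single dynamical node as complex system. *Nature Communications* 2:468, 2011.
3. E. Asarin, O. Maler, and A. Pnueli. Reachability analysis of dynamical systems having piecewise-constant derivatives. *Theoretical Computer Science* 138, 1995.
4. B. Baeumer and C. Kresin. Undecidability of stationarity for signed ReLU Hawkes processes. arXiv:2612.04766, 2026.
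5. P. Bell, J.-C. Delvenne, R. Jungers, and V. Blondel. The continuous Skolem-Pisot problem. *Theoretical Computer Science* 411, 2010.
6. V. Blondel and J. Tsitsiklis. Complexity of stability and controllability of elementary hybrid systems. *Automatica* 35, 1999.
7. O. Bournez, J. Cohen, and A. Wurm. Iterated narrow networks: Turing completeness at width 4 on convex input spaces and the complexity of verification. arXiv:2611.02840, 2026.
8. M. Branicky. Universal computation and other capabilities of hybrid and continuous dynamical systems. *Theoretical Computer Science* 138, 1995.
9. V. Chonev, J. Ouaknine, and J. Worrell. On recurrent reachability for continuous linear dynamical systems. *LICS*, 2016. arXiv:1507.03632.
10. D. Graça, M. Campagnolo, and J. Buescu. Computability with polynomial differential equations. *Advances in Applied Mathematics* 40, 2008.
11. R. Majumdar, M. Salamati, and S. Soudjani. On decidability of time-bounded reachability in CTMDPs. *ICALP*, 2020. arXiv:2006.05498.
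12. B. Miller. Finite state continuous time Markov decision processes with a finite planning horizon. *SIAM Journal on Control* 6, 1968.
13. M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
14. A. Varonka and K. Watanabe. On piecewise affine reachability with Bellman operators. arXiv:2502.19923, 2025.
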